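\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\newcommand{\V}{\mathbf V}
\newcommand{\R}{\mathbf R}
\newcommand{\U}{\mathbf U}
\newcommand{\e}{\mathbf e}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}

\title[Mobility edge for sparse sample covariance matrices]{The Mobility Edge of Sparse Sample Covariance Matrices with Power-Law Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

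\begin{abstract}
Let $\mathbf X=(mp)^{-1/2}(\xi_{jk}X_{jk})$ be an $n\times m$ random matrix, $n\le m\le Cn$. The $\xi_{jk}$ are Bernoulli with mean $p$, and the $X_{jk}$ have unit variance and an even density with a power tail of exponent $\alpha>2$. Suppose that $np$ is at least a large power of $\log n$ and that $\log np=o(\sqrt{\log n})$. We prove a local law for the singular values separated from the Marchenko--Pastur support on its right, and we find a mobility edge among them at $E_c=\sqrt{np}\,\E|X_{11}|$. Below $(1-\delta)E_c$ all their singular vectors have sup-norm $n^{-1/2+o(1)}$. Above $(1+\delta)E_c$, under a further regularity condition on the density, all but a vanishing proportion of the singular vectors concentrate on one coordinate, and the local statistics are Poisson. The normalized Student distributions satisfy all the conditions.
\end{abstract}

\maketitle

\section{Introduction}
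A sparse rectangular random matrix is the weighted adjacency matrix of a bipartite random graph. It is also a model for a data table in which most observations are missing. If the weights have only finitely many moments, then a few very large entries produce singular values outside the Marchenko--Pastur support. It is natural to expect that each of the corresponding singular vectors points to the entry which produced it. We show that in very sparse matrices this is false up to an explicit threshold, far beyond the support, and true above it.

G\"otze, Tikhomirov and Timushev \cite{GTT} studied such matrices when the mean degree $np$ is at least a power of $\log n$ and the entries have $4+\delta$ moments and are not truncated. They obtained a local Marchenko--Pastur law in the interior of the support. Following Aggarwal \cite{Agg}, they separate the \emph{deviant} rows and columns, which contain a large entry. Inside the support the self-energy has a positive imaginary part, and this makes the deviant indices harmless. Outside the support that mechanism is absent, and the deviant indices create the spectrum. For polylogarithmic $np$ and power tails there are $n^{1-o(1)}$ singular values in this region.

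For sparse heavy-tailed matrices, Poisson statistics and localization are known for a fixed number of the largest eigenvalues, see Benaych-Georges and P\'ech\'e \cite{BGP} and Auffinger and Tang \cite{AT}. The recent universality theorems for very sparse graphs \cite{HK,BCHHK} concern the bulk. A \emph{mobility edge}, that is, an energy separating localized from delocalized eigenvectors, has been established in few matrix models. For critical Erd\H os--R\'enyi graphs in a range of degrees it lies at the end of the semicircle \cite{ADK1,ADK2}. Other examples are L\'evy matrices with certain indices below one \cite{ABL} and a deformed Wigner model \cite{CEH}.

The closest work concerns the Anderson model on the infinite regular tree. Aizenman and Warzel \cite{AW} proved that, for weak unbounded disorder, absolutely continuous spectrum extends past the $\ell^2$-spectrum of the adjacency operator, nearly to the end of its $\ell^1$-spectrum. This threshold goes back to Abou-Chacra and Thouless \cite{ACT}, and localization beyond it is due to Aizenman \cite{Aiz}. See \cite{AL} for trees of large degree. Results on the infinite tree do not by themselves give sup-norm bounds for the eigenvectors of a finite graph.

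Here we prove the corresponding transition for finite sample covariance matrices, at the level of individual singular vectors. The entries are symmetric, with a regular density and a power tail of any exponent $\alpha>2$. The degree satisfies $\log^Cn\le np\le\exp(o(\sqrt{\log n}))$. The mobility edge is then asymptotically $\sqrt{np}\,\E|X_{11}|$. This is the norm of the matrix of expected \emph{absolute values} of the entries, and the tail exponent does not enter the formula. The proof rests on a local law outside the Marchenko--Pastur support which holds down to the level spacing.

\section{Main results}
Let $m=m(n)$ and $y=n/m\in[y_0,1]$, where $y_0>0$ is fixed. Let $X_{jk}$, $1\le j\le n$, $1\le k\le m$, be independent copies of a fixed real random variable with $\E X_{11}^2=1$. Let $\xi_{jk}$ be Bernoulli variables with mean $p=p_n$, independent of each other and of the $X_{jk}$. Put
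$$
d=mp,\qquad \mathbf X=\frac1{\sqrt d}\,(\xi_{jk}X_{jk}).
$$
We write $s_1\ge\dots\ge s_n$ for the singular values of $\mathbf X$, and $\mathbf u_i$, $\mathbf v_i$ for its unit left and right singular vectors. Thus $\mathbf u_i$ is an eigenvector of the sample covariance matrix $\mathbf X\mathbf X^*$. Let $\cN(I)$ be the number of $s_i$ in $I$. We use the following conditions, in which $\alpha>2$ is fixed:
\begin{itemize}
\item $(C0)$: $np\ge(\log n)^{40\alpha/(\alpha-2)}$;
\item $(C1)$: $X_{11}$ has an even density $f$, and $t^{\alpha+1}f(t)\to\alpha c_*/2$ as $t\to\infty$, for some $c_*>0$;
\item $(C2)$: $f$ is positive and $C^2$ on $(0,\infty)$, and the second derivative of $u\mapsto\log f(e^u)$ is bounded below.
\end{itemize}
The normalized Student distribution with $\alpha$ degrees of freedom satisfies $(C1)$ and $(C2)$.

For $E>1+\sqrt y$ define $\theta=\theta(E)>y^{1/4}$ by
$$
E^2=\theta^{-2}(\theta^2+1)(\theta^2+y).
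$$
This is the size of a rank one perturbation which produces an outlier at $E$, see \cite{BGN}. Put
\begin{gather*}
M=c_*nd^{1-\alpha/2},\qquad E_c=\sqrt{np}\,\E|X_{11}|,\\
\nu(E)=\alpha M\theta(E)^{-\alpha-1}\theta'(E),\qquad \nu(I)=\int_I\nu(E)\,dE.
\end{gather*}
Our first result is the local law.

\begin{thm}\label{local}
Assume $(C0)$ and $(C1)$. For any $\mu,\varepsilon>0$ and $Q\ge1$ there are $C,c>0$ such that, for all $E\ge1+\sqrt y+\mu$ and all intervals $I\subset[E,2E]$,
$$
\Pr\big\{|\cN(I)-\nu(I)|>\varepsilon\nu(I)\big\}\le Ce^{-c\nu(I)}+Cn^{-Q}.
$$
\end{thm}

The next two theorems describe the two sides of $E_c$.

\begin{thm}\label{deloc}
Assume $(C0)$ and $(C1)$. There is $K=K(\alpha)$ with the following property. For any $\mu,\delta>0$ and $Q\ge1$ there is $C$ such that, with probability at least $1-Cn^{-Q}$,
$$
\|\mathbf u_i\|_\infty^2+\|\mathbf v_i\|_\infty^2\le\frac1n\exp\Big(\frac{K\log^2d}{\log(E_c/s_i)}\Big)
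$$
for all $i$ with $1+\sqrt y+\mu\le s_i\le(1-\delta)E_c$.
\end{thm}

\begin{thm}\label{loc}
Assume $(C0)$--$(C2)$. Let $\delta>0$, and let $E_n\ge(1+\delta)E_c$ satisfy $ME_n^{-\alpha}\to\infty$.

{\rm(a)} For any $\varepsilon>0$ and any intervals $I_n\subset[E_n,2E_n]$ with $\nu(I_n)\ge1$,
$$
\E\#\big\{i:\ s_i\in I_n,\ \min(\|\mathbf u_i\|_\infty,\|\mathbf v_i\|_\infty)<1-\varepsilon\big\}=o(\nu(I_n)).
$$

{\rm(b)} The point process $\sum_i\delta_{\nu(E_n)(s_i-E_n)}$ converges in distribution to the Poisson process on $\mathbb R$ with intensity one.
\end{thm}

Together these theorems locate the mobility edge.

\begin{cor}\label{edge}
Assume $(C0)$--$(C2)$ and $\log np=o(\sqrt{\log n})$. Fix $\mu>0$ and $0<\delta<1$. With probability tending to one, each of the intervals
$$
I_-=[1+\sqrt y+\mu,\,(1-\delta)E_c],\qquad I_+=[(1+\delta)E_c,\,\infty)
$$
contains $n^{1-o(1)}$ singular values, and
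\begin{itemize}
\item $\|\mathbf u_i\|_\infty$ and $\|\mathbf v_i\|_\infty$ are $n^{-1/2+o(1)}$ for all $s_i\in I_-$;
\item $\|\mathbf u_i\|_\infty$ and $\|\mathbf v_i\|_\infty$ are $1-o(1)$ for all but a proportion $o(1)$ of the $s_i\in I_+$.
\end{itemize}
\end{cor}

If we only assume $np=n^{o(1)}$, Theorem \ref{deloc} still gives the bound $n^{-1/2+o(1)}$ up to $s_i=(np)^{1/2-\delta}$. We do not determine the local statistics in $I_-$, or the behaviour at $(1+o(1))E_c$.

\subsection*{Organization}
\textbf{Section \ref{s3}} proves Theorem \ref{local}. We show that a typical singular value can be generated by tuning one entry at a uniformly chosen position. This is a form of spectral averaging, combined with interlacing as in \cite{CGK}. It yields concentration in the way a bounded size-biased coupling does \cite{GG}. \textbf{Section \ref{s4}} proves Theorem \ref{deloc}. The matrix multiplies the $\ell^1$-norm of a sparse vector by about $E_c$. Below $E_c$ this forces eigenvectors to spread, and it makes an upper bound on the resolvent improve itself. \textbf{Section \ref{s5}} deduces Theorem \ref{loc} from a resolvent estimate. That estimate is proved in \textbf{Section \ref{s6}} by an expansion in the spirit of \cite{AM,Aiz}. Auxiliary results are collected in \textbf{Section \ref{s7}}.

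\subsection*{Notation}
We put $\ell=\log n$ and $N=n+m$. Constants $C,c$ may depend on $f,y_0,\mu,\delta$, and $n$ is always large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-Q})$ for every $Q$. Errors $o(1)$ are deterministic. Energies and intervals may depend on $n$ arbitrarily within the stated ranges, so all estimates are uniform in them. By $(C0)$,
\begin{equation}\label{dlarge}
d\ge\ell^{40},\qquad d^{1-\alpha/2}\le\ell^{-20\alpha}.
\end{equation}
Let
$$
\V=\begin{bmatrix}\mathbf O&\mathbf X\\ \mathbf X^*&\mathbf O\end{bmatrix},\qquad \R(z)=(\V-z)^{-1}.
$$
The indices form two \emph{blocks} $\T_1$ and $\T_2$, of sizes $n$ and $m$. An \emph{edge} is any pair $e=(j,k)\in\T_1\times\T_2$, and $x_e=V_{jk}$. Two indices are \emph{neighbours} if the Bernoulli variable of their edge is $1$, and $\deg j$ is the number of neighbours of $j$. W.o.p.\ all degrees are at most $2d$.

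We write $(\lambda_i,\psi_i)$ for the eigenpairs of $\V$. Those with $\lambda_i>0$ are $(s_i,2^{-1/2}(\mathbf u_i,\mathbf v_i))$. The projection on the coordinates in $S$ is $P_S$, and $\R^{(S)}$ is the resolvent of $\V$ with the indices in $S$ removed. If $\mathbf x$ is the $j$th row of $\V$, then
\begin{equation}\label{schur}
-\frac1{R_{jj}}=z+\mathbf x^T\R^{(j)}\mathbf x,\quad R_{jl}=-R_{jj}(\R^{(j)}\mathbf x)_l,\quad R_{ll}-R^{(j)}_{ll}=\frac{R_{jl}^2}{R_{jj}}
\end{equation}
for $l\ne j$. Let $m_1(z),m_2(z)$ be the Stieltjes transforms solving
$$
-1/m_1=z+m_2,\qquad -1/m_2=z+ym_1.
$$
They belong to probability measures on $[-1-\sqrt y,1+\sqrt y]$, the first of which is the symmetrized Marchenko--Pastur law. The two equations give $\theta=(m_1m_2)^{-1/2}$. Let $\mathbf m$ be the diagonal matrix equal to $m_a$ on $\T_a$.

\section{Proof of Theorem \ref{local}}\label{s3}
Fix a reference energy $E_*\ge1+\sqrt y+\mu$ with $M_*:=ME_*^{-\alpha}\ge1$. Choose $c_0=c_0(\mu)>0$ with $1+\sqrt y\le(1-6c_0)E_*$, and put
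\begin{gather*}
J_a=[(1-ac_0)E_*,(1+ac_0)E_*],\qquad \omega=\theta/\theta',\\
\eta_*=E_*/M_*,\qquad\tau=E_*\ell^{-3},\qquad M'=M\tau^{-\alpha}=\ell^{3\alpha}M_*.
\end{gather*}
By \eqref{dlarge}, $\ell^6\le M'\le Cn\ell^{-17\alpha}$. On $J_3$ we have
$$
-m_a\asymp E_*^{-1},\quad m_a'\asymp E_*^{-2},\quad\theta\asymp\omega\asymp E_*,\quad\nu\asymp1/\eta_*.
$$
Since $\tau\sqrt d\to\infty$, the density $h$ of $x_e$ on $\{|b|>\tau\}$ satisfies
\begin{equation}\label{dens}
|b|h(b)=(1+o(1))\frac{\alpha M|b|^{-\alpha}}{2nm}\le\frac{CM'}{nm}.
\end{equation}

\begin{defn}
An edge $e$ is \emph{heavy} if $|x_e|>\tau$. The endpoints of the heavy edges are \emph{deviant}, and $D$ denotes their set.
\end{defn}

Write $\V=\V_0+\V_1$, where $\V_1$ contains the heavy entries, and let $\R_0$ be the resolvent of $\V_0$. The next lemma is proved in Section \ref{s7}.

\begin{lem}\label{light}
W.o.p.\ $|D|\le4M'$, $\|\V_0\|\le1+\sqrt y+o(E_*)$, and uniformly on $J_3$
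$$
\max_j|(\R_0-\mathbf m)_{jj}|+\|P_D(\R_0-\mathbf m)P_D\|+E_*\|P_D(\R_0^2-\mathbf m')P_D\|=o(E_*^{-1}).
$$
\end{lem}

For a heavy edge $e=(j,k)$ put $w_{ie}=2x_e\psi_i(j)\psi_i(k)$. For other edges put $w_{ie}=0$.

\begin{lem}\label{weight}
W.o.p.\ $\sum_ew_{ie}=(1+o(1))\omega(\lambda_i)$ for all $\lambda_i\in J_3$.
\end{lem}
\begin{proof}
Drop the index $i$ and put $w=\sum_ew_e=\langle\psi,\V_1\psi\rangle$. The vector $\phi=\V_1\psi=(\lambda-\V_0)\psi$ is supported in $D$. It satisfies $\|\phi\|\le CE_*$ and $\psi=-\R_0(\lambda)\phi$. Let $\phi_a=P_{\T_a}\phi$. The block form of $\V_1$ and Lemma \ref{light} give
$$
w/2=\langle\psi,\phi_a\rangle=-m_a\|\phi_a\|^2+o(E_*),\qquad a=1,2.
$$
Consequently
\begin{align*}
1=\langle\phi,\R_0^2\phi\rangle&=m_1'\|\phi_1\|^2+m_2'\|\phi_2\|^2+o(1)\\
&=-\frac w2\Big(\frac{m_1'}{m_1}+\frac{m_2'}{m_2}\Big)+o(1)=\frac w\omega+o(1).\qedhere
\end{align*}
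\end{proof}

For an interval $I\subset J_3$ and a measurable function $F$ with values in $[0,1]$ define
$$
\mathcal L_I(F)=\E\sum_{\lambda_i\in I}\sum_e\frac{w_{ie}}{\omega(\lambda_i)}F(\lambda_i,e,\V).
$$
We always have $|\sum_ew_{ie}|\le|\lambda_i|+\|\V_0\|\le CnE_*$ for $\lambda_i\in I$. So, if $F$ does not depend on $e$, Lemma \ref{weight} gives
\begin{equation}\label{unw}
\mathcal L_I(F)=(1+o(1))\E\sum_{\lambda_i\in I}F(\lambda_i,\V)+O(n^{-Q}).
\end{equation}

Let $\V^{e,b}$ be the matrix $\V$ with $x_e$ replaced by $b$. With $e=(j,k)$ and $\beta=b-x_e$,
\begin{equation}\label{det}
\frac{\det(\V^{e,b}-z)}{\det(\V-z)}=(1+\beta R_{jk})^2-\beta^2R_{jj}R_{kk}.
\end{equation}
Hence, for $E\notin\spec\V$, the set
$$
\mathcal B_e(E)=\{b:\ |b|>\tau,\ E\in\spec\V^{e,b}\}
$$
has at most two elements. An eigenvector $\psi$ of $\V^{e,b}$ at $E$ satisfies
\begin{equation}\label{vec}
\psi=-\beta\R(E)\big(\psi(k)\e_j+\psi(j)\e_k\big).
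\end{equation}

\begin{lem}\label{insert}
For almost every $E$ and each $b\in\mathcal B_e(E)$, the eigenvalue $E$ of $\V^{e,b}$ is simple. If $\sigma$ denotes the sign of $b\psi(j)\psi(k)$ for its eigenvector, then
$$
\mathcal L_I(F)=\E\sum_e\int_I\sum_{b\in\mathcal B_e(E)}\frac{\sigma|b|h(b)}{\omega(E)}F(E,e,\V^{e,b})\,dE.
$$
\end{lem}
\begin{proof}
Fix $e$ and all entries except $x_e$. By Rellich's theorem the eigenpairs of $\V^{e,b}$ can be chosen analytic in $b$, and then $\lambda_i'(b)=2\psi_i(j)\psi_i(k)$. The contribution of $e$ to $\mathcal L_I(F)$ does not depend on the choice of eigenbasis. It is the expectation of
$$
\sum_i\int_{|b|>\tau}\I\{\lambda_i(b)\in I\}\frac{b\,\lambda_i'(b)}{\omega(\lambda_i(b))}F(\lambda_i(b),e,\V^{e,b})h(b)\,db.
$$
Constant branches contribute nothing. Two non-constant branches cannot coincide identically, since $\e_j\e_k^T+\e_k\e_j^T$ would then be definite on a two-dimensional space. Thus, outside a countable set of $E$, each $b\in\mathcal B_e(E)$ belongs to exactly one branch. Substitute $E=\lambda_i(b)$ on each interval of monotonicity. The same computation with absolute values, together with \eqref{dens}, shows that the integrals converge absolutely.
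\end{proof}

Replacing $\V$ by $\V^{e,b}$ changes the number of eigenvalues in a half-line by at most one. It therefore changes $\cN(I)$ by at most two.

\begin{lem}\label{crude}
W.o.p.\ every subinterval of $J_3$ of length at most $\eta_*$ contains at most $C\ell^{3\alpha}$ eigenvalues, and the trace norm satisfies
\begin{equation}\label{trace}
\|\R(z)-\R_0(z)\|_{\rm tr}\le Cn\ell^{-10\alpha}E_*^{-1}
\end{equation}
for all $z$ with $\re z\in J_2$ and $\dist(z,\spec\V)\ge\ell^{-7\alpha}\eta_*$.
\end{lem}
\begin{proof}
Let $|I|\le\eta_*$, and let $0<g\le1$ be a function with $\log g$ being $1$-Lipschitz. Lemma \ref{insert} with $F=g(\cN(I))$, \eqref{dens} and \eqref{unw} give
$$
\E\cN(I)g(\cN(I))\le C_1\ell^{3\alpha}\E g(\cN(I))+O(n^{-Q}).
$$
Apply Lemma \ref{conc} with $Y=\cN(I)-C_1\ell^{3\alpha}$, $t=1$ and $\rho=\ell^{3\alpha}$. A union bound over a covering of $J_3$ proves the first claim.

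The matrix $\R-\R_0=-\R\V_1\R_0$ has rank at most $|D|$. Its trace norm is therefore at most $|D|\,\|\R_0\|$ plus the sum of the $|D|$ largest singular values of $\R$. This is at most
$$
\frac{C|D|}{E_*}+\sum_{\lambda_i\in J_3}\frac1{|\lambda_i-z|}\le\frac{CM'}{E_*}+\frac{C\ell^{3\alpha}(\ell^{7\alpha}+\ell)}{\eta_*}\le\frac{CM'\ell^{7\alpha}}{E_*}.\qedhere
$$
\end{proof}

Let $\varepsilon_n\to0$ sufficiently slowly. Call a pair $(E,e)$, with $e=(j,k)$, \emph{regular} if $e$ is not heavy, $E\notin\spec\V$, and
$$
|R_{jj}(E)-m_1(E)|+|R_{kk}(E)-m_2(E)|+|R_{jk}(E)|\le\varepsilon_n/E_*.
$$
The roots of \eqref{det} are given by $1/\beta=-R_{jk}\pm\sqrt{R_{jj}R_{kk}}$. For a regular pair we thus have
$$
\mathcal B_e(E)=\{b_+,b_-\},\qquad b_\pm=\pm(1+o(1))\theta(E).
$$
By \eqref{vec}, $(1+\beta R_{jk})\psi(j)=-\beta R_{jj}\psi(k)$. Since $R_{jj}<0$, both roots have $\sigma=1$.

\begin{prop}\label{master}
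Let $I\subset J_2$ and $|I|\ge\eta_*$. Choose $E\in I$ with density $\nu/\nu(I)$, a uniform edge $e$ and a uniform sign $\pm$, independently of each other and of $\V$. Then
$$
\mathcal L_I(F)=\nu(I)\Big(\E\I\{(E,e)\text{ regular}\}F(E,e,\V^{e,b_\pm})+o(1)\E\overline F\Big)+O(n^{-Q}),
$$
where $\overline F=\overline F(\V)$ is any upper bound for $F(E,e,\V^{e,b})$ over all $E,e,b$. Moreover, w.o.p.\ in $\V$, the conditional probability that $(E,e)$ is irregular is $O(\ell^{-4\alpha})$.
\end{prop}
\begin{proof}
Work on the events of Lemmas \ref{light} and \ref{crude}. Their complement contributes $O(n^{-Q})$ to the formula of Lemma \ref{insert}.

The energies within $\ell^{-7\alpha}\eta_*$ of $\spec\V$ form a proportion $O(\ell^{-4\alpha})$ of $I$. For the other energies \eqref{trace} holds. Every $N\times N$ matrix $A$ satisfies $\sum_j|A_{jj}|\le\|A\|_{\rm tr}$ and $\sum_{j,k}|A_{jk}|\le N\|A\|_{\rm tr}$. So the three entries of $\R-\R_0$ at $e$ are at most $1/(\ell E_*)$, except for a proportion $O(\ell^{1-10\alpha})$ of the edges. Since $\|\R_0\|\le C/E_*$, we have $|(\R_0)_{jk}|\le1/(\ell E_*)$ except for a proportion $O(\ell^2/n)$. The heavy edges form a proportion $O(M'/n)$. Together with Lemma \ref{light}, this proves the last claim.

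By \eqref{dens}, the irregular pairs have total weight
$$
O\big(\ell^{-4\alpha}M'|I|/E_*\big)=o(\nu(I))
$$
in Lemma \ref{insert}. For a regular pair each of the two roots has weight $(1+o(1))\nu(E)/(2nm)$, because $\alpha M\theta^{-\alpha}=\omega\nu$.
\end{proof}

Taking $F=1$ and using \eqref{unw}, we get for such $I$
\begin{equation}\label{mean}
\E\cN(I)=(1+o(1))\nu(I).
\end{equation}

\begin{proof}[Proof of Theorem \ref{local}]
We may assume that $\varepsilon<1$ and that $\nu(I)$ exceeds a large constant. After splitting $I$ into a bounded number of equal parts, we may also assume that $I\subset J_1$, $M_*\ge1$ and $|I|\ge\eta_*$ for a suitable $E_*$. Let $0<g\le1$, with $\log g$ being $t$-Lipschitz and $t\le1$. Proposition \ref{master} and \eqref{unw} give
$$
\E\cN(I)g(\cN(I))=(1+O(t)+o(1))\,\nu(I)\E g(\cN(I))+O(n^{-Q}).
$$
Take $t=c\varepsilon$, so that $|O(t)+o(1)|\le\varepsilon/2$. Now apply Lemma \ref{conc} with $\rho=\varepsilon\nu(I)/4$ to each of the two variables $Y=\pm(\cN(I)-\nu(I))-\varepsilon\nu(I)/2$.
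\end{proof}

\section{Proof of Theorem \ref{deloc}}\label{s4}
Fix $E\in[1+\sqrt y+\mu,(1-\delta)E_c]$, and note that $E_c\le\sqrt d$. Put
$$
B=\exp\Big(\frac{K_0\log^2d}{\log(E_c/E)}\Big)\ge d^{K_0},
$$
where $K_0=K_0(\alpha)$ is large. In this section the exponents $C$ in powers of $d$ depend only on $\alpha$, and not on $K_0$. The theorem follows from a self-improving bound.

\begin{prop}\label{boot}
Let $B/n\le\eta\le1/B$ and $z=E+i\eta$. W.o.p.\ the inequality $\max_j\im R_{jj}(z)\le B$ implies $\max_j|R_{jj}(z)|\le B/2$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{deloc}]
Suppose that $B^2\le n$. The hypothesis of Proposition \ref{boot} holds trivially at $\eta=1/B$. Since $\im R_{jj}(E+i\eta/2)\le2\im R_{jj}(E+i\eta)$, the conclusion at $\eta$ gives the hypothesis at $\eta/2$. Thus w.o.p.\ the conclusion holds at some $\eta\in[B/n,2B/n]$. For $|\lambda_i-E|\le1/n$ we obtain
$$
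\psi_i(j)^2\le2\eta\im R_{jj}(E+i\eta)\le2B^2/n.
$$
If $B^2>n$, the bound $2B^2/n$ is trivial. Take a union bound over a grid of $E$ with mesh $1/n$, and use the grid point just below $s_i$. The theorem follows with $K=3K_0$.
\end{proof}

For the rest of the section $B^2\le n$, so that $d^{2K_0}\le n$. Put $\varpi_j=1$ on $\T_1$ and $\varpi_j=\sqrt y$ on $\T_2$. Define the matrix $\U$ and the function $s(r)$ by
$$
U_{kj}=V_{kj}\I\{\max_l|V_{kl}|\le1\},\qquad s(r)=\min(rd,n)/\ell^2.
$$
The rows of $\U$ indexed by one block are independent. Let $\partial S$ be the set of all neighbours of the indices in $S$.

\begin{lem}\label{graph}
W.o.p.\ the following statements hold.

{\rm(i)} $\sum_k\varpi_k|U_{kj}|\ge(1-o(1))E_c\varpi_j$ for all $j$.

{\rm(ii)} $\sum_{j\in S}\deg j-|\partial S|\le\ell^2|S|$ whenever $|S|\le n/d^2$.

{\rm(iii)} Let $1\le r\le N$ and $w\in\mathbb R^N$, $\|w\|_\infty\le n^5$. Suppose that $w$ has at most $s(r)$ non-zero coordinates, and that at least $r$ of them have modulus $\ge1$. Then $|(\U w)_k|\ge1/d$ for more than $s(r)$ indices $k$.
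\end{lem}
\begin{proof}
(i) A row of $\V$ has an entry of modulus above $1$ with probability $O(d^{1-\alpha/2})$. So the sum has mean $(1-o(1))E_c\varpi_j\ge c\ell^{20}$. Its terms are independent and lie in $[0,1]$, and Chernoff's inequality applies.

(ii) It is enough to consider $S$ within one block. Reveal the neighbourhoods of its elements one at a time. The left side counts the neighbours which have already been seen. While the degrees are at most $2d$, it is dominated by a binomial variable with parameters $\lceil2d|S|^2\rceil$ and $p$, whose mean is at most $3|S|$. This variable exceeds $\ell^2|S|$ with probability at most $e^{-\ell^2|S|}$. There are at most $N^{|S|}$ sets of each size.

(iii) First fix $w$. One block contains at least $r/2$ coordinates with $|w_j|\ge1$. Take $k$ in the other block. With probability at least $c\min(1,rp)$, all entries of the $k$th row of $\V$ are at most $1$ in modulus and $|V_{kj}|\ge d^{-1/2}$ at one of these coordinates. For at least one of the two signs of that entry, $|(\U w)_k|\ge d^{-1/2}$. Hence this inequality holds for at least $c\min(rd,n)$ indices $k$, except with probability $e^{-c\min(rd,n)}$.

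There are at most $e^{C\ell s(r)}$ admissible $w$ with coordinates in $n^{-2}\mathbb Z$, so a union bound covers all of them and all $r$. For a general $w$, round the non-zero coordinates away from zero. This changes each $(\U w)_k$ by at most $Nn^{-2}$.
\end{proof}

Part (iii) is a net argument for sparse vectors of the type used in \cite{RV}. Now let $I=[E-\eta,E+\eta]$, and consider the vectors $\Psi_j=(\psi_i(j))_{\lambda_i\in I}$, with Euclidean norms $|\Psi_j|$. Writing $(\U\Psi)_k=\sum_jU_{kj}\Psi_j$, we have
\begin{equation}\label{Psi}
\sum_j|\Psi_j|^2=\cN(I),\quad|\Psi_j|^2\le2\eta\im R_{jj}(z),\quad|(\U\Psi)_k|\le(E+1)|\Psi_k|.
\end{equation}
Order the indices so that $\varpi_j|\Psi_j|$ decreases. Let $a_1\ge a_2\ge\cdots$ be these numbers, and put $T(s)=a_1+\dots+a_s$. Define $\Delta$, $\Theta$ and $\gamma$ by
$$
\Delta=\lceil d^2\rceil,\qquad\Theta=(E_c/E)^{1/2}=\Delta^\gamma.
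$$
Then $0<\gamma\le1/8$ and $B^{2\gamma}\ge d^{2K_0/5}$.

The next two lemmas are deterministic, on the event that Lemma \ref{graph} holds and all degrees are at most $2d$. The first is where $E_c$ enters. It adapts the proof of the $\ell^1$-isometry property of expanders in \cite{BGIKS}.

\begin{lem}\label{growth}
If $\Delta s\le n/d^2$, then $T(\Delta s)\ge\Theta\,T(s)$.
\end{lem}
\begin{proof}
Let $S$ and $S'$ consist of the first $s$ and the first $\Delta s$ indices. Call a pair $(k,j)$ \emph{secondary} if $j$ is a neighbour of $k$, but not its first neighbour in our order. By Lemma \ref{graph}(ii), for every $i\le\Delta s$ at most $\ell^2i$ secondary pairs have $j$ among the first $i$ indices. Summation by parts gives
$$
\sum_{(k,j)\text{ secondary},\ j\in S'}\varpi_j|\Psi_j|\le\ell^2T(\Delta s).
$$
If $k\in\partial S$, its first neighbour lies in $S$. Since $|U_{kj}|\le1$,
$$
|(\U\Psi)_k|\ge\sum_{j\in S}|U_{kj}||\Psi_j|-2\sum_{\substack{j\in S'\\(k,j)\text{ secondary}}}|\Psi_j|-2d\max_{j\notin S'}|\Psi_j|.
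$$
The last maximum is at most $CT(\Delta s)/(\Delta s)$, and $|\partial S|\le2ds\le\Delta s$. Multiply by $\varpi_k$ and sum over $k\in\partial S$. By \eqref{Psi} and Lemma \ref{graph}(i),
$$
(1-o(1))E_cT(s)\le(E+C\ell^2)T(\Delta s).
$$
It remains to note that $E\le\sqrt{1-\delta}\sqrt{EE_c}$ and $\ell^2=o(\sqrt{E_c})$.
\end{proof}

\begin{lem}\label{spread}
Suppose that $\cN(I)\ge n\eta d^{-\alpha}$ and $\max_j\im R_{jj}(z)\le B$. Then $\im R_{jj}(z)\ge d^7/B$ for at least $n/\ell^2$ indices $j$.
\end{lem}
\begin{proof}
Since $\sum_ra_r^2\ge y_0\cN(I)$, there is an $r$ with
$$
ra_r^2\ge c\,\cN(I)/\ell\ge d^{-C}n\eta.
$$
As $a_r^2\le2\eta B$, we have $r/n\ge d^{-C}/B$. Put $r_1=\lfloor n/(d^2\Delta)\rfloor\ge n/d^5$. We claim that
\begin{equation}\label{r1}
a_{r_1}\ge d^{-C}\sqrt\eta\,B^{\gamma-1/2}.
\end{equation}
If $r\ge r_1$, this follows from $a_{r_1}^2\ge a_r^2\ge d^{-C}n\eta/N$. If $r<r_1$, iteration of Lemma \ref{growth} gives
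$$
T(r_1)\ge\Theta^{-1}(r_1/r)^\gamma\,ra_r\ge d^{-C}n\sqrt\eta\,(r/n)^{1/2-\gamma}\ge d^{-C}n\sqrt\eta\,B^{\gamma-1/2}.
$$
One more application gives $Na_{r_1}\ge T(\Delta r_1)-T(r_1)\ge(\Theta-1)T(r_1)$. Since $\Theta-1\ge\delta/2$, this proves \eqref{r1}.

Next we show, for any integer $r\ge1$ and any $a\ge n^{-4}$, that
\begin{equation}\label{step}
\#\{j:|\Psi_j|\ge a\}\ge2r\quad\Longrightarrow\quad\#\{j:|\Psi_j|\ge a/d^4\}>s(r).
\end{equation}
Suppose that the second set, $S$ say, has at most $s(r)$ elements. For a standard Gaussian vector $g$ put $\phi_j=\langle g,\Psi_j\rangle$. With positive probability we have $|\phi_j|\ge a/10$ for at least $r$ indices in $S$, and also $|\phi_j|\le\ell|\Psi_j|$ and $|(\U\phi)_j|\le\ell|(\U\Psi)_j|$ for all $j$. Fix such a $g$. Lemma \ref{graph}(iii), applied to $10P_S\phi/a$, gives $k\notin S$ with $|(\U P_S\phi)_k|\ge a/(10d)$. On the other hand, by \eqref{Psi},
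$$
|(\U P_S\phi)_k|\le|(\U\phi)_k|+2d\max_{j\notin S}|\phi_j|\le\ell(E+1+2d)a/d^4.
$$
This contradiction proves \eqref{step}.

Each use of \eqref{step} multiplies the number of indices by at least $\sqrt d$, until that number exceeds $n/\ell^2$. Starting from \eqref{r1}, at most ten uses are needed. The level stays above $n^{-4}$ if $K_0$ is large. So at least $n/\ell^2$ indices satisfy
$$
\im R_{jj}(z)\ge|\Psi_j|^2/(2\eta)\ge d^{-C}B^{2\gamma-1}\ge d^7/B,
$$
where the last inequality holds for large $K_0$.
\end{proof}

The last lemma passes from many indices to all indices.

\begin{lem}\label{ball}
Let $a>0$ be deterministic, with $n\eta a\ge d^2$. W.o.p.\ the following holds. If $\im R_{kk}(z)\ge a$ for at least $n/(2\ell^2)$ indices $k$ of one block, then $\im(-1/R_{jj}(z))\ge a/d^2$ for every $j$ in the other block.
\end{lem}
\begin{proof}
Fix $j$. The matrix $A=\im\R^{(j)}$ is independent of the $j$th row $\mathbf x$, and $0\le A\le1/\eta$. By \eqref{schur} we have $\im(-1/R_{jj})\ge\|A^{1/2}\mathbf x\|^2$. By \eqref{schur} and the Ward identity, $\sum_{k\ne j}|R_{kk}-R^{(j)}_{kk}|\le1/\eta$. Let $S$ be the set of $k$ in the block opposite to $j$ with $A_{kk}\ge a/2$. The hypothesis implies
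$$
|S|\ge\frac n{2\ell^2}-\frac2{a\eta}\ge\frac n{4\ell^2}.
$$
Condition on a matrix $A$ with this property, and put $\phi_k=A^{1/2}\e_k$. Split $S$ into $q=\lceil\ell^2\rceil$ parts, each of size at least $n/(10\ell^4)$.

If $\Pi$ is an orthogonal projection of rank at most $q$, then $\sum_k\|\Pi\phi_k\|^2\le q/\eta$. So $\|\Pi\phi_k\|^2>a/d$ for at most $qn/d$ indices, which is less than half of any part. Now reveal the moduli $|x_k|$ one part at a time. In the $i$th part choose $k_i$ such that $|x_{k_i}|\ge d^{-1/2}$ and the projection of $\phi_{k_i}$ on the span of $\phi_{k_1},\dots,\phi_{k_{i-1}}$ has squared norm at most $a/d$. Each choice is possible except with probability $e^{-cd/\ell^4}$.

The normalized vectors $\phi_{k_i}/\|\phi_{k_i}\|$ have mutual inner products of modulus at most $\sqrt{2/d}$. Their Gram matrix is therefore bounded below by $1/2$. Condition on everything except the signs of $x_{k_1},\dots,x_{k_q}$. Two different choices of these signs give values of $A^{1/2}\mathbf x$ at squared distance at least $a/d$. Hence at most one of the $2^q$ equally likely choices gives $\|A^{1/2}\mathbf x\|^2<a/(4d)$. A union bound over $j$ finishes the proof.
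\end{proof}

\begin{proof}[Proof of Proposition \ref{boot}]
We have $\nu(E)\ge cnd^{1/2-\alpha}$ and $n\eta\ge d^{K_0}$. So Theorem \ref{local} gives $\cN(I)\ge n\eta d^{-\alpha}$ w.o.p. Put $a=d^7/B$. By Lemma \ref{spread}, one block contains at least $n/(2\ell^2)$ indices with $\im R_{kk}\ge a$. By Lemma \ref{ball}, every $j$ in the other block has $\im(-1/R_{jj})\ge a/d^2$.

Use Section \ref{s3} with $E_*=E$, for which $M_*\ge1$ and $\eta\ge\eta_*$. The bound on $\|\V_0\|$ gives $-\re(\R_0(z))_{jj}\ge c/E$. By \eqref{trace}, $|R_{jj}|\ge c/E$ for all but $o(n)$ indices. Therefore at least half of the indices of the second block satisfy
$$
\im R_{jj}=|R_{jj}|^2\im(-1/R_{jj})\ge a/d^4.
$$
Lemma \ref{ball}, with $a/d^4$ in place of $a$, gives $\im(-1/R_{kk})\ge a/d^6$ on the first block. Thus every diagonal entry of $\R(z)$ has modulus at most $d^6/a=B/d$.
\end{proof}

\section{Proof of Theorem \ref{loc}}\label{s5}
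We use the notation of Section \ref{s3}, with $E_*\ge(1+\delta)E_c$ and $M_*\to\infty$. In this range $\theta(E)$ and $\omega(E)$ are $(1+o(1))E$, and $\eta_*=o(E_*)$. The following estimate is proved in Section \ref{s6}.

\begin{lem}\label{column}
Let $E\in J_1$, $E\ge(1+\delta/2)E_c$ and $z=E+i\eta_*$. Then $\|z\R(z)\e_j+\e_j\|\to0$ in probability, uniformly in $E$ and $j$.
\end{lem}

Let $I\subset J_1\cap[(1+\delta/2)E_c,\infty)$ with $|I|\ge\eta_*$. Choose $E$, $e=(j,k)$ and the sign as in Proposition \ref{master}. With probability $1-o(1)$ the pair $(E,e)$ is regular, and we then put $\V'=\V^{e,b_\pm}$. Fix a small $\varsigma>0$. By \eqref{mean} for the $\eta_*$-neighbourhood of $I$, we have $\dist(E,\spec\V)\ge\varsigma\eta_*$ with probability $1-O(\varsigma)$.

Let $\zeta=E+w\eta_*$, where $w$ is either $0$ or lies in a fixed compact subset of the upper half-plane. On the event just described, $|\lambda_i-z|/|\lambda_i-\zeta|$ is bounded uniformly in $i$. Since $\zeta\R(\zeta)+1=\R(\zeta)\V$, Lemma \ref{column} shows that, with probability $1-O(\varsigma)-o(1)$,
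\begin{equation}\label{col}
\|E\R(\zeta)\e_j+\e_j\|+\|E\R(\zeta)\e_k+\e_k\|=o(1)
\end{equation}
for all such $\zeta$. Below we let $n\to\infty$ first and then $\varsigma\to0$.

\begin{proof}[Proof of part {\rm(a)}]
We can cover $I_n$ by a bounded number of intervals $I$ as above, with total $\nu$-mass $O(\nu(I_n))$. It is enough to treat one of them.

Let $0<\varepsilon'<1/2$. Put $F(\lambda,e,\V)=1$ if $\lambda$ is a simple eigenvalue of $\V$, its unit eigenvector has $\psi(j)^2,\psi(k)^2\ge(1-\varepsilon')/2$, and $|x_e|\le(1+\varepsilon')\omega(\lambda)$. Otherwise put $F=0$.

By \eqref{vec} and \eqref{col}, the eigenvector of $\V'$ at $E$ lies within $o(1)$ of the span of $\e_j$ and $\e_k$. Each block carries half of its squared norm, so $F(E,e,\V')=1$. Proposition \ref{master} now gives $\mathcal L_I(F)=(1-o(1))\nu(I)$.

For a given $\lambda_i$, at most one edge has $F(\lambda_i,e,\V)=1$, and for this edge $w_{ie}\le(1+\varepsilon')\omega(\lambda_i)$. So the expected number of $s_i\in I$ with $\|\mathbf u_i\|_\infty^2,\|\mathbf v_i\|_\infty^2\ge1-\varepsilon'$ is at least $(1-o(1))\nu(I)/(1+\varepsilon')$. Compare this with \eqref{mean} and let $\varepsilon'\to0$.
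\end{proof}

\begin{proof}[Proof of part {\rm(b)}]
Take $E_*=E_n$. Let $\Xi$ be the point process in the theorem, and let $\Xi'$ be the same process for $\V'$. Fix $0\le\varphi\in C_c^1(\mathbb R)$ and put $\varphi_n(\lambda)=\varphi(\nu(E_n)(\lambda-E_n))$. Let $I$ be an interval with $\eta_*\le|I|=O(\eta_*)$ containing the support of $\varphi_n$. We claim that
\begin{equation}\label{add}
\Xi'(\varphi)-\Xi(\varphi)-\varphi_n(E)\to0\quad\text{in probability}.
\end{equation}

By \eqref{col} and the resolvent identity, for $a,b\in\{j,k\}$,
$$
R_{ab}(\zeta)-R_{ab}(E)=(\zeta-E)E^{-2}(\delta_{ab}+o(1)).
$$
The right side of \eqref{det} vanishes at $E$, and $|\beta|=(1+o(1))E$. Hence
$$
\frac E{\zeta-E}\,\frac{\det(\V'-\zeta)}{\det(\V-\zeta)}=2+o(1),
$$
locally uniformly in $\im w>0$. Let $H(x)$ be the number of eigenvalues of $\V'$ in $(-\infty,E+x\eta_*]$, minus the same number for $\V$, minus $\I\{x\ge0\}$. Then $|H|\le2$. Taking the logarithmic derivative in $w$ and integrating by parts, we get
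$$
\int\frac{H(x)}{(w-x)^2}\,dx\to0,\qquad\im w>0.
$$
Every weak-$*$ limit of $H$ in $L^\infty$ therefore has a constant Poisson integral, and so it is constant. The left side of \eqref{add} equals $-\int H(x)\frac d{dx}\varphi_n(E+x\eta_*)\,dx$. These derivatives have integral zero and form a precompact family in $L^1$. This proves \eqref{add}.

Apply Proposition \ref{master} and \eqref{unw} to a constant multiple of $F=\varphi_n(\lambda)e^{-t\Xi(\varphi)}$. By \eqref{add}, uniformly in $t\in[0,1]$,
$$
-\frac d{dt}\E e^{-t\Xi(\varphi)}=\Big(\int\varphi e^{-t\varphi}dx\Big)\E e^{-t\Xi(\varphi)}+o(1).
$$
Thus $\E e^{-\Xi(\varphi)}\to\exp(-\int(1-e^{-\varphi})dx)$, which is the Laplace functional of the Poisson process.
\end{proof}

\begin{proof}[Proof of Corollary \ref{edge}]
Here $d=n^{o(1)}$, so $\nu([E,2E])=n^{1-o(1)}$ whenever $1+\sqrt y+\mu\le E\le\ell^4E_c$. Theorem \ref{local} gives the claim about the numbers of singular values, and it gives $\cN(I_+)\ge cME_c^{-\alpha}$. Theorem \ref{deloc} gives the claim about $I_-$.

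For $I_+$, apply Theorem \ref{loc}(a) to dyadic intervals up to $\ell^4E_c$, and use Markov's inequality. By Lemma \ref{light} with $E_*=\ell^4E_c$, w.o.p.\ the number of larger singular values is at most $\operatorname{rank}\V_1\le4M(\ell E_c)^{-\alpha}$. This is $o(\cN(I_+))$.
\end{proof}

\section{Estimate of $R_{jk}$ above $E_c$}\label{s6}
In this section we prove Lemma \ref{column}. The matrix $\V$ has no random diagonal over which to average. We average over dilations of the deviant rows and columns instead.

Dilations should not change the deviant set, so we define it by random marks. Put $q=\ell^2$. Given $\V$, mark the edges independently, each $e$ with probability $|x_e|^q/(|x_e|^q+\tau^q)$. Let $\widehat D$ be the set of endpoints of the marked edges. For $K>1$ let $\Omega_K$ be the event that
\begin{itemize}
\item all degrees are at most $2d$;
\item every edge with $|x_e|>K\tau$ is marked;
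\item every marked edge has $|x_e|\ge\tau/K$.
\end{itemize}
The event $\Omega_2$ holds w.o.p. We first show that
\begin{equation}\label{l1}
\E\Big[\I\{\Omega_2\}\,E\sum_{l\in\widehat D}|R_{jl}(z)|\Big]=o(1).
\end{equation}

\subsection*{Expansion over walks}
For $S\subset\widehat D$ and $k\notin S$ put $Z_k^{(S)}=E\sum_{l\in\widehat D\setminus S}|R^{(S)}_{kl}|$. We always have $Z_k^{(S)}\le EN/\eta_*\le Cn^2$. The equation $(\V-z)\R=1$ and \eqref{schur}, applied to the minors, give
\begin{align*}
Z_k^{(S)}&\le\sum_{l\notin S}\frac{|V_{kl}|}EZ_l^{(S)},&&k\notin\widehat D,\\
Z_k^{(S)}&\le E|R_{kk}^{(S)}|\Big(1+\sum_{l\notin S\cup\{k\}}\frac{|V_{kl}|}EZ_l^{(S\cup\{k\})}\Big),&&k\in\widehat D.
\end{align*}
Consider walks $\pi=(\pi_0,\dots,\pi_r)$ in the complete bipartite graph, with $\pi_0=j$ and length $|\pi|=r$. Call $\pi$ \emph{admissible} if it visits no index of $\widehat D$ twice. Let $a_1,\dots,a_v$ be the indices of $\widehat D$ which it visits, in order. Put
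$$
A(\pi)=\prod_{i=1}^r\frac{|V_{\pi_{i-1}\pi_i}|}E,\qquad W(\pi)=A(\pi)\prod_{i=1}^vE\big|R_{a_ia_i}^{(a_1,\dots,a_{i-1})}\big|.
$$
Iterating the two inequalities $r_0=\lceil\ell^2\rceil$ times, we obtain
\begin{equation}\label{walks}
Z_j^{(\emptyset)}\le\sum_{|\pi|<r_0,\ v\ge1}W(\pi)+Cn^2\sum_{|\pi|=r_0}W'(\pi).
\end{equation}
Both sums run over admissible walks. In $W'$ the resolvent factor of the final index, if there is one, is omitted.

\subsection*{Averaging over dilations}
Condition on the Bernoulli variables, the signs of the entries and the marks. Assume that all degrees are at most $2d$, and fix an admissible walk $\pi$. We claim that, with $\Lambda=C\ell^3\sqrt d$, the conditional expectations satisfy
\begin{equation}\label{apriori}
\E\I\{\Omega_2\}W(\pi)\le\Lambda^v\E\I\{\Omega_3\}A(\pi),
\end{equation}
and that the same bound holds for $W'$.

The variables $u_e=\log|x_e|$, for the edges with $x_e\ne0$, are conditionally independent. By $(C2)$ and the formula for the marking probability, their densities $e^{\phi_e}$ satisfy $\phi_e''\ge-q^2$. Let $P(u)$ be their joint density.

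Put $\rho=1/(q\sqrt d)$. Let $t_{a_1},\dots,t_{a_v}$ be new independent variables, uniform on $[-\rho,\rho]$, and put $t_k=0$ for the other indices. Define $\widetilde V_{kl}=e^{t_k+t_l}V_{kl}$, and write $t_e=t_k+t_l$ for $e=(k,l)$. The logarithms of the moduli of the non-zero entries of $\widetilde\V$ have the joint density
$$
\E_t\exp\sum_e\phi_e(u_e-t_e)\ge P(u)\exp\Big(-\frac{q^2}2\sum_e\E t_e^2\Big)\ge e^{-v}P(u).
$$
Here we used Jensen's inequality, $\E t_e=0$, and $\sum_e\E t_e^2\le2dv\rho^2$. Consequently $\E G(\V)\le e^v\E G(\widetilde\V)$ for every function $G\ge0$.

We apply this to $G=\I\{\Omega_2\}W(\pi)$. If $\widetilde\V$ satisfies the conditions of $\Omega_2$, then $\V$ satisfies those of $\Omega_3$. The dilation multiplies $A(\pi)$ by at most $e^{2\rho v}$. By \eqref{schur}, the $i$th resolvent factor for $\widetilde\V$ is
$$
E\,\big|z+e^{2t_{a_i}}\Sigma_i\big|^{-1},
$$
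where $\im\Sigma_i\ge0$ and $\Sigma_i$ does not depend on $t_{a_1},\dots,t_{a_i}$.

If $|\re\Sigma_i|\le E/4$, this factor is at most $2$. Otherwise the real part of $z+e^{2t_{a_i}}\Sigma_i$, as a function of $t_{a_i}$, has density at most $C/(\rho E)$, while the imaginary part is at least $\eta_*$. In both cases the mean of the factor over $t_{a_i}$ is at most
$$
C\rho^{-1}\log(2+E/\eta_*)\le C\ell^3\sqrt d.
$$
Integrating over $t_{a_1},t_{a_2},\dots$ in this order proves \eqref{apriori}.

\subsection*{Counting the walks}
We now remove the conditioning. Fix a walk $\pi$ of length $r\le r_0$, and let $\mathcal E$ be the set of its distinct edges. An admissible walk cannot cross a marked edge twice. So, if $\pi$ is admissible and $\Omega_3$ holds,
$$
A(\pi)\le(C\ell^{-3})^{r-|\mathcal E|}\prod_{e\in\mathcal E}\frac{|x_e|}E,\qquad v\le2v',
$$
where $v'$ is the number of edges which have $|x_e|\ge\tau/3$ and an endpoint on $\pi$.

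Since $\tau\sqrt d\ge cd\ell^{-3}$, condition $(C1)$ and \eqref{dlarge} give
$$
\Lambda^2\,\frac{\E|x_e|\I\{|x_e|\ge\tau/3\}}{\E|x_e|}+\Lambda^2m\Pr\{|x_e|\ge\tau/3\}\le C\ell^{3\alpha+6}d^{2-\alpha}=o(1/r_0).
$$
At most $m(r_0+1)$ edges have an endpoint on $\pi$. By the independence of the entries,
$$
\E\Lambda^{2v'}\prod_{e\in\mathcal E}|x_e|=(1+o(1))\prod_{e\in\mathcal E}\E|x_e|,
$$
uniformly in $\pi$. If $v\ge1$, then $\Lambda^v\le2(\Lambda^{2v'}-1)$. Hence \eqref{walks} and \eqref{apriori} bound the left side of \eqref{l1} by
$$
o(1)\sum_{r<r_0}S_r+Cn^2S_{r_0},\qquad S_r=\sum_{|\pi|=r}(C\ell^{-3})^{r-|\mathcal E|}\Big(\frac{\E|x_e|}E\Big)^{|\mathcal E|}.
$$

We sum over the walks one step at a time. The steps along edges already used have total weight at most $Cr_0\ell^{-3}=o(1)$. From an index in $\T_1$, the steps along new edges have total weight at most $m\E|x_e|/E=y^{-1/2}E_c/E$. From an index in $\T_2$, their total weight is at most $n\E|x_e|/E=y^{1/2}E_c/E$. The blocks alternate and $E\ge(1+\delta/2)E_c$. Therefore $S_r\le C(1+\delta/3)^{-r}$, and \eqref{l1} follows.

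\begin{proof}[Proof of Lemma \ref{column}]
Put $g=\R(z)\e_j$, so that $\V g=zg+\e_j$. With probability $1-o(1)$ we have $j\notin\widehat D$ and, by \eqref{l1},
$$
\|P_{\widehat D}\V g\|=|z|\,\|P_{\widehat D}g\|=o(1).
$$
On $\Omega_2$ the rows outside $\widehat D$ contain no entry of modulus above $2\tau$. So \eqref{norm} below gives $\|(1-P_{\widehat D})\V\|=o(E)$ w.o.p. Hence
$$
\|\V g\|\le o(1)+o(E)\|g\|\le o(1)(1+\|\V g\|).\qedhere
$$
\end{proof}

\section{Appendix}\label{s7}
\begin{lem}\label{conc}
Let $Y$ be a bounded random variable, let $t,\rho>0$, and put $g(x)=\min(1,e^{t(x-2\rho)})$. If $\E Yg(Y)\le r$, then
$$
\Pr\{Y\ge2\rho\}\le\rho^{-1}\big(r+t^{-1}e^{-t\rho}\big).
$$
\end{lem}
\begin{proof}
We have $(\rho-x)g(x)\le t^{-1}e^{-t\rho}$ for all $x$. Hence $\rho\E g(Y)\le r+t^{-1}e^{-t\rho}$. Finally, $g=1$ on $[2\rho,\infty)$.
\end{proof}

We use three known inequalities.
\begin{itemize}
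\item Talagrand's inequality \cite{Tal}: a convex $1$-Lipschitz function of independent variables bounded by $b$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/b^2}$.
\item The norm bound of \cite{BvH,LvHY}: if an $n\times m$ matrix $Y$ has independent symmetric entries, bounded by $b$ and with variances at most $1/m$, then $\E\|Y\|\le(1+\varepsilon)(1+\sqrt y)+C_\varepsilon b\sqrt{\log N}$ for every $\varepsilon>0$.
\item The matrix Chernoff inequality \cite{Tr2}: for independent $N\times N$ matrices $0\le A_i\le b$ and $t\ge6\|\sum_i\E A_i\|$, we have $\Pr\{\|\sum_iA_i\|\ge t\}\le N2^{-t/b}$.
\end{itemize}
The first two imply that, for any deterministic $b>0$, w.o.p.
\begin{equation}\label{norm}
\big\|(V_{jk}\I\{|V_{jk}|\le b\})\big\|\le1+\sqrt y+o(1)+b\ell.
\end{equation}

\begin{proof}[Proof of Lemma \ref{light}]
The number of heavy edges is binomial with mean $(1+o(1))M'$, and $M'\ge\ell^6$. This gives the bound on $|D|$. The bound on $\|\V_0\|$ is \eqref{norm}. If $E_*\to\infty$, then $\|\V_0\|=o(E_*)$, and the remaining claims follow from the Neumann series. By passing to subsequences, we may therefore assume that $E_*$ is bounded. Then $\tau\le C\ell^{-3}$.

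Fill the heavy positions of $\V_0$ with independent copies of $x_e$ conditioned on $|x_e|\le\tau$. The resulting matrix $\widetilde\V$ is independent of $D$. Its off-diagonal block has i.i.d.\ symmetric entries, bounded by $\tau$ and with variance $(1-o(1))/m$. W.o.p.\ no row has more than $\ell^2$ heavy entries, so $\|\widetilde\V-\V_0\|\le\tau\ell^2=o(1)$ and $\|\widetilde\V\|\le3$.

Fix $E\ge10$, and let $\widetilde\R=(\widetilde\V-E)^{-1}$. By \eqref{schur} and Hoeffding's inequality, w.o.p.\ the off-diagonal entries of $\widetilde\R$ are $O(\tau\ell)=O(\ell^{-2})$. Apply Talagrand's inequality to $\mathbf x\mapsto\|(-\widetilde\R^{(j)})^{1/2}\mathbf x\|$, and use \eqref{schur} again. W.o.p., for all $j$,
$$
\widetilde R_{jj}=-\Big(E+\frac1m\sum_k\widetilde R_{kk}\Big)^{-1}+o(1),
$$
where $k$ runs over the block opposite to $j$. The right side defines a contraction of $[-1,0]^N$ in the sup-norm, whose fixed point is the diagonal of $\mathbf m(E)$. Hence $\max_j|(\widetilde\R-\mathbf m)_{jj}|=o(1)$.

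Let $H$ be the off-diagonal part of $\widetilde\R$. We bound $\|P_DHP_D\|$ by decoupling, as in \cite{Tr1}. Condition on $\widetilde\V$, with $\|H\|\le1$ and $\max|H_{jl}|\le C\ell^{-2}$. Given its sizes in the two blocks, the set $D$ is uniformly distributed. It can therefore be coupled w.o.p.\ inside a set which contains each index independently with probability $\varrho=8M'/n$. Let $P$ be the projection on this set, and let $P'$ be an independent copy of $P$. The scalar and matrix Chernoff inequalities give, w.o.p.,
\begin{gather*}
\max_l\|PH\e_l\|^2\le6\varrho+C\ell^{3/2}\ell^{-4},\\
\|PHP'\|^2\le6\varrho+\ell^{3/2}\max_l\|PH\e_l\|^2\le C/\ell.
\end{gather*}
For a uniformly random set $T$ of indices we have $H=4\E_TP_THP_{T^c}$. For fixed $T$, the matrix $PP_THP_{T^c}P$ has the same law as $P_TPHP'P_{T^c}$. By Jensen's inequality, $\E(\|PHP\|-C\ell^{-1/2})_+=O(n^{-Q})$ for every $Q$. Thus $\|P_DHP_D\|=o(1)$ w.o.p.

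We have shown the following for each fixed $E\ge10$. W.o.p.
$$
\langle w,(\R_0(E)-\mathbf m(E))w\rangle=o(1),
$$
uniformly over real unit vectors $w$ which are coordinate vectors or are supported in $D$. As functions of $E$, these expressions are analytic and uniformly bounded on $\{|E|>1+\sqrt y+c_0\}$. By Vitali's theorem they tend to zero uniformly on $J_3$, together with their derivatives. Since $\R_0'=\R_0^2$, this proves the lemma.
\end{proof}

\end{document}
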